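# Exact Regularized Policy Iteration with Posterior Hybrid Bayesian Belief Can Lose an Extra Horizon Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior Hybrid Bayesian Belief (PhyB) evaluates a policy by a Boltzmann average, at temperature $\lambda$, of the $k$ most pessimistic of $N$ sampled dynamics models. Its analysis has error terms of order $H^2/\sqrt k$ and $\lambda H\log k$, where $H=1/(1-\gamma)$. We show that its optimizer can multiply each term by $H$. We consider finite MDPs, exactly solved subproblems, and steep Bregman potentials, which include the one PhyB uses. Our lower bounds take $\gamma\ge0.99$. With $N=2k$ fresh models per iteration, unit rewards and high temperature, the iteration can converge almost surely to a policy with loss $\Omega(\min\{H,H^3/\sqrt k\})$. With a fixed ensemble of $N\ge2k$ models and a suitable initial policy, it can cycle forever with loss $\Omega(\lambda H^2\log k)$, although its Bellman operators are contractions. We prove matching upper bounds, up to a logarithmic factor in the first case. A weak Euclidean regularizer avoids the extra factor on both examples.

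## 1. Introduction

Model-based offline reinforcement learning often guards against model error with a pessimistic ensemble. Lin, Wang and Zheng (2026), henceforth LWZ, build such a method, PhyB, and optimize it through a sequence of Bregman-regularized subproblems. For rewards bounded by $R$, their Theorem 1 bounds the error from sampling the ensemble by about $RH^2/\sqrt k$ at high temperature. Their Theorem 2 charges $\gamma\lambda H\log k$ for the Boltzmann weights. Their Theorem 5 states that each subproblem improves the policy, whatever the potential.

One would like to combine these statements into a guarantee for the final policy. In ordinary MDPs, KL regularization makes this easy: backup errors average out, and their mean is multiplied by just one factor of $H$, as in policy evaluation (Vieillard et al., 2020). This suggests a question: *Is the policy that PhyB's iteration finds as accurate as the evaluation it is built on?*

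We show that it need not be, and we determine the worst-case gap. Our results concern exact iteration in finite MDPs. The lower bounds assume a steep potential and $\gamma\ge0.99$.

**Resampled ensembles.** Algorithm 1 of LWZ redraws the ensemble at every iteration. For $N=2k$ and $\lambda\ge2RH$, the worst-case asymptotic loss is $\widetilde\Theta(R\min\{H,H^3/\sqrt k\})$. Each step improves the current ensemble's objective, yet the limit can be bad in every model.

**Frozen ensembles.** For a fixed ensemble with $N\ge2k$, the worst-case asymptotic loss over instances and initial policies is $\Theta(\lambda H^2\log k)$. Neither the policy nor its objective need converge.

**Temperature and potential.** For $N\ge2k$, we find the largest ratio of ensemble spread to temperature that guarantees convergence of the frozen objective for all discount factors. We also show that the loss depends on the potential.

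## 2. Preliminaries and Notations

### 2.1 Backups and Losses

The sets $\mathcal S,\mathcal A$ are finite, $|r|\le R$, and $N\ge k\ge2$. Unmarked norms are supremum norms, and $c,C$ are positive absolute constants. Write $\pi Q(s)=\sum_a\pi(a|s)Q(s,a)$ and $\tau V(s,a)=\sum_{s'}\tau(s'|s,a)V(s')$.

A *backup* $G$ maps state values to action values. The value $V_G^\pi$ solves $V=\pi GV$. Given an initial distribution $\rho_0$, the objective and the loss are
$$\eta_G(\pi)=\mathbb E_{\rho_0}V_G^\pi,\qquad \ell_G(\pi)=\sup_{\pi'}\eta_G(\pi')-\eta_G(\pi).$$

### 2.2 Posterior Hybrid Bayesian Belief

For $q\in\mathbb R^k$, let $f(q)=\sum_i\alpha_iq_i$ with probability weights $\alpha_i\propto e^{-q_i/\lambda}$. For $q\in\mathbb R^N$, let $F(q)$ be $f$ applied to the $k$ smallest entries. An ensemble $\mathcal T=(\tau_1,\dots,\tau_N)$, with repetitions allowed, defines
$$G_{\mathcal T}V=r+\gamma F(\tau_1V,\dots,\tau_NV).$$
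This is the hybrid belief backup of LWZ. Their theoretical backup is $G_{\mathbb P}=\mathbb E\,G_{\mathcal T}$, with the models drawn independently from a prior $\mathbb P$. We also use $G_{\min}V=r+\gamma\min_i\tau_iV$. Values, objectives and losses inherit the subscripts $\mathcal T$, $\mathbb P$ and $\min$.

## 3. Limits of Regularized Policy Optimization with PhyB

### 3.1 Formulation

Let $D_\psi$ be the Bregman divergence of a potential $\psi$, and let $\beta>0$. Solving each subproblem of LWZ exactly gives
$$Q_t=G_{\mathcal T_t}V_t,\qquad V_t(s)=\max_{x\in\Delta(\mathcal A)}\big\{\langle x,Q_t(s,\cdot)\rangle-\beta D_\psi(x,\pi_{t-1}(\cdot|s))\big\},\tag{1}$$
where $\pi_t(\cdot|s)$ is the maximizer. The initial policy $\pi_0$ always has full support. Solutions exist by Brouwer's theorem, and all satisfy $\|V_t\|\le RH$.

**Definition 1 (Runs).** A run is *frozen* if $\mathcal T_t=\mathcal T$ for all $t$. It is *resampled* if the $\mathcal T_t$ are independent draws from $\mathbb P^N$.

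**Definition 2 (Steep Potential).** Let $\psi$ be continuous and strictly convex on the simplex, and $C^1$ in its relative interior. It is *steep* if the maximizer of $\langle x,z\rangle-\psi(x)$ has full support for every $z$.

The potential of LWZ, $\psi_\omega(x)=\frac{1-\omega}2\|x\|_2^2+\omega\sum_ax_a\log x_a$, is steep for all $\omega\in(0,1]$. They use $\omega=0.9$, $\gamma=0.99$ and $(N,k)=(10,5)$.

### 3.2 Theoretical Analysis

Appendix A contains the proofs.

**Theorem 1 (Resampling).** *Let $\gamma\ge0.99$, $N=2k$ and $R>0$. There is an MDP with $O(H)$ states and two actions, and a uniform prior on four models, with the following property. For every $\lambda\ge2RH$, steep $\psi$, $\beta>0$ and $\pi_0$, the resampled run converges almost surely to a policy $\pi_\infty$ with*
$$\ell_{\mathbb P}(\pi_\infty)\ge\frac{RH}6\min\Big\{1,\frac{H^2}{130\sqrt k}\Big\}.$$
*If $\sqrt k\le H^2/130$, then $\pi_\infty$ has return at most $-RH/6$ in each of the four models, while another policy has return $0$ in all four.*

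**Remark.** The temperature may be arbitrarily large, so the temperature hypotheses in the appendix of LWZ can all hold. At $\gamma=0.99$, the last conclusion covers every $k\le5900$.

**Remark (Mechanism).** A steep potential makes the policy compare time averages of action values. A pessimistic backup favors whichever successor is low at the current iteration. It therefore turns fluctuations into a steady penalty for continuing, and a chain of order $H$ decisions accumulates these penalties.

The next theorem shows that the iteration can generate the fluctuations by itself.

**Theorem 2 (Cycling).** *Let $\gamma\ge0.99$, $N\ge2k$ and $\lambda>0$. There is an MDP with $O(H)$ states, two actions and $R\le C\lambda(H+\log k)\log k$, and an ensemble $\mathcal T$, such that:*

1. *$G_{\mathcal T}$ is a supremum-norm contraction on all of $\mathbb R^{\mathcal S}$.*
2. *For every steep $\psi$ and $\beta>0$, there is a $\pi_0$ whose frozen run has neither $\pi_t$ nor $\eta_{\mathcal T}(\pi_t)$ convergent, and*
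$$\liminf_t\ell_{\mathcal T}(\pi_t)\ge c\lambda H^2\log k.$$

**Remark.** By part 1, every evaluation equation and every subproblem has a unique solution. Thus contraction does not suffice for monotonic improvement.

**Theorem 3 (Matching Upper Bounds).** *Let $\psi$ be steep, and let $\gamma$, $\beta$ and $\pi_0$ be arbitrary.*

1. *Every frozen run satisfies $\limsup_t\ell_{\mathcal T}(\pi_t)\le2\lambda H^2\log k$. If fixed points are not unique, this holds for every choice of them.*
2. *If $\lambda\ge2RH$, then for every prior the resampled run satisfies, almost surely,*
$$\limsup_t\ell_{\mathbb P}(\pi_t)\le\frac{CRH^3\sqrt{N\log(2|\mathcal S||\mathcal A|)}}k.$$

## 4. Dependence on Temperature and Potential

### 4.1 The Sharp Temperature

The improvement proof of LWZ uses their Lemma 3, which assumes that the spread of the model values is at most $\lambda$. We measure spread on an invariant set.

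**Definition 3 (Spread).** A box $\mathcal V=\prod_s[l_s,u_s]$ is *invariant* for $G$ if $GV(s,a)\in[l_s,u_s]$ for all $V\in\mathcal V$. The *spread* of $\mathcal T$ on it is $\max_{V\in\mathcal V}\max_{i,j}\|\tau_iV-\tau_jV\|$.

Let $\kappa_k\in(1,2)$ solve $(k-1)(\kappa-1)e^\kappa=1$.

**Theorem 4 (Threshold).** *Consider frozen runs with a steep potential, with all values taken in an invariant box.*

1. *If the spread is at most $\kappa_k\lambda$, then $\eta_{\mathcal T}(\pi_t)$ is nondecreasing and converges to the optimum.*
2. *Let $\kappa>\kappa_k$ and $N\ge2k$, and let $\gamma$ be close enough to $1$. Some instance has spread at most $\kappa\lambda$ and a backup that contracts on the box, yet every steep $\psi$ and $\beta>0$ admit a $\pi_0$ for which $\eta_{\mathcal T}(\pi_t)$ does not converge.*

**Remark.** Since $\kappa_5\approx1.0845$, at $(N,k)=(10,5)$ the permitted spread can be raised by about 8%. No larger increase works for all $\gamma$.

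### 4.2 Avoiding the Extra Factor

**Theorem 5 (Separation).**

1. *With the Euclidean potential $\psi_0$, every frozen run has $\ell_{\mathcal T}(\pi_t)\le\beta H+2\lambda H\log k$ for all $t\ge1$.*
2. *Let $\mathbb P$ be supported on $M$ models, let $\lambda\ge2RH$, and put $\epsilon=CRH^2\sqrt{MN}/k$. A resampled run with $\psi_0$ has $\mathbb E\,\ell_{\mathbb P}(\pi_t)\le\beta H+\epsilon$ for all $t\ge1$. A frozen run on one sampled ensemble, with steep $\psi$, has $\mathbb E\limsup_t\ell_{\mathbb P}(\pi_t)\le\epsilon$.*

**Remark.** For small $\beta$, the extra factor is absent at $\omega=0$ and present at every $\omega>0$. Freezing also helps at high temperature. Take four models, $N=2k$, $R=1$ and a target loss $\epsilon<H/6$. With a steep potential, $k=O(H^4/\epsilon^2)$ suffices in expectation if the ensemble is drawn once. Resampling requires $k=\Omega(H^6/\epsilon^2)$ in the worst case.

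## 5. Related Works

### 5.1 Error Propagation

Adversarial errors in unregularized approximate dynamic programming can be amplified by $H^2$ (Bertsekas and Tsitsiklis, 1996; Scherrer and Lesner, 2012). Our ladder borrows the shape of their chain examples. KL regularization averages errors in ordinary MDPs (Azar et al., 2012), and Vieillard et al. (2020) obtain a linear horizon factor for regularized value iteration. Our upper bounds start from their averaging viewpoint and add a stability argument in the style of Bousquet and Elisseeff (2002).

Our lower bounds inject no errors. They show that a pessimistic backup restores the quadratic amplification, using only the method's own sampling or weights.

### 5.2 Pessimistic Beliefs and Cycling

Guo et al. (2022) prove monotonic improvement for KL-regularized iteration with a fixed order-statistic backup. Li, Lan and Zhao (2022) analyze mirror descent in robust MDPs. Boltzmann averages are known to be nonmonotone (van Heerwaarden et al., 1989), and value-dependent weights can create multiple fixed points (Asadi and Littman, 2017; Lin, Zhang et al., 2026). Cao and Wang (2026) exhibit a policy iteration cycle in a time-inconsistent MDP. Li and Wei (2026) give a mirror map for which policies fail to converge in an ordinary MDP, where values still converge.

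In Theorem 2, fixed points are unique, the objective itself oscillates, and one instance works for all steep potentials. Its geometrically growing rounds follow the pattern of Shapley's (1964) fictitious play cycle.

## 6. Discussion and Conclusion

In the regimes above, exact iteration with a steep potential loses one horizon factor beyond PhyB's evaluation errors, and no more up to a logarithm. These are worst-case statements, and the constant in Theorem 2 is very small. We do not analyze critics that take small steps between ensemble draws, so the results do not contradict the experiments of LWZ. The loss as a function of the critic step size remains open.

## A. Proofs

### A.1 Basic Facts

Call $G$ *regular* on an invariant box if its coordinates are concave there and $GV-GU\le\gamma\|(V-U)_+\|$ for all $U,V$ in the box. A regular backup is a monotone $\gamma$-contraction. For $V$ in the box and $\epsilon\ge0$, it satisfies
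$$V\le\pi GV+\epsilon\ \Rightarrow\ V\le V^\pi_G+H\epsilon,\qquad V\ge\pi GV-\epsilon\ \Rightarrow\ V\ge V^\pi_G-H\epsilon.\tag{2}$$
Indeed, the first hypothesis gives $\|(V-V_G^\pi)_+\|\le\gamma\|(V-V_G^\pi)_+\|+\epsilon$, and the second case is symmetric. The fixed point $V^*=\max_aGV^*$ is the largest policy value. The backup $G_{\min}$ is regular on $[-RH,RH]^{\mathcal S}$.

**Lemma 1 (The Aggregator).**

1. *We have $\min q\le F(q)\le\min q+\lambda\log k$. Also, $F(q)$ is at most the mean of the $k$ smallest entries.*
2. *If the spread on an invariant box is at most $\kappa_k\lambda$, then $G_{\mathcal T}$ is regular there. In particular, $G_{\mathcal T}$ and $G_{\mathbb P}$ are regular on $[-RH,RH]^{\mathcal S}$ when $\lambda\ge2RH$.*
3. *Let $\lambda\ge2RH$ and $\|V\|\le RH$, and fix $(s,a)$. Let $K$ index the $k$ smallest $q_i=\tau_iV(s,a)$, with ties broken by index, and put $P=\sum_{i\in K}\partial_if(q_K)\,\tau_i(\cdot|s,a)$. Replacing one model changes $G_{\mathcal T}V(s,a)$ by at most $CRH/k$, and changes $P$ by at most $C/k$ in $\ell_1$.*

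*Proof.* (1) We have $f+\lambda\sum_i\alpha_i\log\alpha_i=-\lambda\log\sum_ie^{-q_i/\lambda}\le\min q$. The last claim holds because larger entries get smaller weights.

(2) Scale to $\lambda=1$. Let $q\in\mathbb R^k$ have all $d_i=\max q-q_i\le\kappa_k$. Some $d_i$ is zero, and $(d-1)e^d$ increases for $d\ge0$. Hence $\sum_i(d_i-1)e^{d_i}\le0$, which says $\max q-f\le1$. Differentiation gives
$$\partial_if=\alpha_i(1-q_i+f),\qquad \nabla^2f[h,h]=\sum_i\alpha_i\big(h_i-\langle\alpha,h\rangle\big)^2(q_i-f-2).$$
So on this convex set of $q$, the function $f$ is concave and its gradient is a probability vector. Monotonicity and symmetry give $F(q)=\min_{|K|=k}f(q_K)$, and regularity follows.

(3) At most one selected model changes. Write $\mathrm{av}$ for the average over $K$. Then
$$f=\frac{\mathrm{av}(qe^{-q/\lambda})}{\mathrm{av}(e^{-q/\lambda})},\qquad P=\frac{\mathrm{av}\big((1-q/\lambda+f/\lambda)e^{-q/\lambda}\tau\big)}{\mathrm{av}(e^{-q/\lambda})}.$$
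Both bounds follow, since $|q_i|\le RH\le\lambda/2$ and the denominator is at least $e^{-1/2}$. ∎

Taking $x=\pi_{t-1}(\cdot|s)$ in (1), and using $D_\psi\ge0$, gives
$$\pi_{t-1}Q_t\le V_t\le\pi_tQ_t.\tag{3}$$
For steep $\psi$ and two actions, $x\mapsto\beta\frac d{dx}\psi(1-x,x)$ is an increasing bijection from $(0,1)$ to $\mathbb R$. Call its value at $\pi_t(1|s)$ the *score* $z_t(s)$. First-order optimality in (1) gives
$$z_t(s)=z_{t-1}(s)+Q_t(s,1)-Q_t(s,0).\tag{4}$$

A bar denotes an average over iterations $1,\dots,t$. A *terminal of value $x$* is an absorbing state with reward $(1-\gamma)x$. In our constructions all other rewards are zero. Where only one action is described, both actions are identical.

### A.2 The Ladder

Take an MDP with two distinguished states $s_+,s_-$, and give each model a label $\xi\in\{+,-\}$. For a depth $B>0$, set $n=\lceil2H\rceil$ and $B_i=B(1-\gamma^i)$. Add states $(i,\pm)$ for $1\le i\le n$, with two actions:

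- *Exit* moves to $s_\pm$ or to a terminal of value $-B_i$, each with probability $1/2$.
- *Continue* moves to $(i-1,\xi)$ if $i\ge2$, and to a terminal of value $0$ if $i=1$.

The initial state is $(n,+)$. Always continuing has value $0$. Since $\gamma^n\le e^{-2}<1/7$, if $s_+$ has value at most $B/2$ and $\gamma\ge0.99$, then exiting at once has value at most
$$\frac\gamma2\Big(\frac B2-\frac{6B}7\Big)\le-\frac B6.\tag{5}$$

Let $X_t^\pm=V_t(s_\pm)$. Let $Y_t$ be the mean of the $k$ smallest of the $N$ numbers $X_t^{\xi(\tau)}$, $\tau\in\mathcal T_t$.

**Lemma 2 (Ladder).** *Let $\psi$ be steep. Suppose $\liminf\bar X_t^\pm\ge\mu>0$, $\limsup\bar Y_t\le\mu/2$ and $B\le\mu H/2$. Then the exit probability tends to $1$ at every ladder state.*

*Proof.* We induct on $i$. If the claim holds at level $i-1\ge1$, then (3) gives $V_t(i-1,\pm)=\frac\gamma2(X_t^\pm-B_{i-1})+o(1)$. By Lemma 1(1), continuing at level $i$ is worth at most $\frac{\gamma^2}2(Y_t-B_{i-1})+o(1)$. Its time average therefore has limit superior at most $\frac{\gamma^2}2(\mu/2-B_{i-1})$. This last bound also holds for $i=1$.

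The time average for exiting has limit inferior at least $\frac\gamma2(\mu-B_i)$. Since $B_i-\gamma B_{i-1}=B/H\le\mu/2$, the difference is at least $\gamma(1-\gamma)\mu/4>0$. By (4), the exit probability tends to $1$. ∎

### A.3 Proof of Theorem 1

The four models carry two independent uniform labels $\xi,\xi'\in\{+,-\}$. Put $h=RH/2$. At $s_\pm$, a model stays put if $\xi'=\pm$, and otherwise moves to a terminal of value $h$. Attach the ladder using $\xi$.

Let $n_+\sim\mathrm{Bin}(2k,1/2)$ count the sampled models that stay at $s_+$, and put $U=(k-n_+)_+/k$. Standard binomial identities give
$$u:=\mathbb EU=\frac12\binom{2k}k4^{-k}\in\Big[\frac1{4\sqrt k},\frac14\Big],\qquad \mathbb EU^2=\frac1{4k}\le4u^2.$$

The value $X^+$ is unique by Lemma 1(2), and it lies in the invariant interval $[0,h]$. A fraction $U$ of the selected models move to the terminal. As $h/\lambda\le1/4$, their total weight $W$ satisfies $\frac34U\le W\le U$. Solving $X^+=\gamma(X^++W(h-X^+))$ gives
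$$X^+=h\,\phi(\gamma HW),\qquad \phi(y)=\frac y{1+y}.$$

Set $\mu=\mathbb EX^+=\mathbb EX^-$, $\zeta=\phi(\gamma Hu)$ and $y=\frac34\gamma H$. By Cauchy–Schwarz,
$$\frac\mu h\ge\mathbb E\frac{yU}{1+yU}\ge\frac{yu^2}{u+y\,\mathbb EU^2}\ge\frac{yu}{1+4yu}\ge\frac\zeta4.$$
Under $G_{\mathbb P}$, the same fixed-point equation holds with $\mathbb EW\le u$ in place of $W$. So $s_+$ has value at most $h\zeta$ under $G_{\mathbb P}$.

In every ensemble, at least $k$ models stay at one of $s_\pm$, so $\min(X^+,X^-)=0$. The labels $\xi$ are independent of $X^\pm$, and the expected weight of the nonzero value in $Y$ is $u$. Hence $\mathbb EY=2u\mu\le\mu/2$. The triples $(X_t^+,X_t^-,Y_t)$ are i.i.d., so Lemma 2 applies almost surely with
$$B=\min\{2h,\ hH\zeta/8\}.$$
All rewards lie in $[-R,R]$. The limit policy exits everywhere on the ladder, and the policy never changes elsewhere.

Since $H\ge100$, we have $h\zeta\le B/2$, and (5) gives $\ell_{\mathbb P}(\pi_\infty)\ge B/6$. From $\zeta\ge\frac12\min\{1,\gamma H/(4\sqrt k)\}$ we get $B\ge RH\min\{1,H^2/(130\sqrt k)\}$.

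If $\sqrt k\le H^2/130$, then $B=2h$. Each single model gives $s_+$ a value at most $h=B/2$, so (5) applies in each model. ∎

### A.4 The Oscillator

Let $N\ge2k$ and $\gamma\ge0.99$. By scaling rewards, $\beta$ and $\lambda$ together, take $\lambda=1$. We denote a state and its value by the same letter.

**Inverter.** Fix $1\le k_0<k$. Let $w(d)=F(0,\dots,0,d,\dots,d)$, with $k_0$ zeros, and let $b=-w'$. For $d<0$ we have $b=-1$. For $d>0$, put $p=(k-k_0)/(k_0e^d+k-k_0)$. Then
$$w=dp,\qquad b=dp(1-p)-p\ge-1,\qquad b'=p(1-p)\big(2-d(1-2p)\big).\tag{6}$$
Choose $d_0>0$ with $b_0=b(d_0)>0$, and set
$$\delta=\frac{1-\gamma}{40(1+2b_0)},\qquad \nu=1-\gamma(1-\delta),\qquad \theta=\frac{19\nu}{39\gamma b_0},\qquad g=\frac{19}{20}.$$
Then $0.48\le\theta Hb_0\le0.51$. Assume $\theta+\delta\le1$.

An *inverter* $y$ with input state $x$ has two kinds of transitions:

- In $k_0$ models, it moves with probability $\delta$ to a terminal of value $-w(d_0)/\delta$, and otherwise stays. Call this row $\tau$.
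- In the other models, it moves with probability $\delta$ to a terminal of value $(d_0-w(d_0))/\delta$, moves to $x$ with probability $\theta$, and otherwise stays. Call this row $\tau'$.

Its backup is $\gamma\big(\tau V+w(\tau'V-\tau V)\big)$, with gradient $\gamma(\tau+b(\tau-\tau'))$ away from the kink. As $b\ge-1$, the $\ell_1$ norm of this gradient is at most
$$\Lambda(b)=\gamma+2\gamma(\theta+\delta)\max(b,0).$$
The parameters were chosen so that
$$\Lambda(b_0)\le\gamma+(1-\gamma)\Big(\frac{38}{39}+\frac1{40}\Big)<1.\tag{7}$$
With the terminals at their values, the backup equals
$$J(y,x)=(1-\nu)y+\gamma\big[w(d_0+\theta(x-y))-w(d_0)\big].$$

Put $\varepsilon=2\cdot10^{-6}$. Choose $\sigma>0$ with $40\theta\sigma<d_0$ and
$$\Lambda(b(d))<1,\qquad 800\,\theta\sigma|b'(d)|\le\varepsilon b_0\qquad\text{whenever }|d-d_0|\le40\theta\sigma.\tag{8}$$
Every small enough $\sigma$ qualifies.

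Suppose $y=J(y,x)$ and $|x|,|y|\le20\sigma$. Taylor's theorem gives $\nu y=-\frac{19}{39}\nu(x-y)+\gamma E$, where $|E|\le\frac12(40\theta\sigma)^2\max|b'|$. Equivalently, $y+gx=gE/(b_0\theta)$, so
$$|y+gx|\le\varepsilon\sigma.\tag{9}$$

**Circuit.** For each $j\in\mathbb Z_3$, create states $v_j$ and $m_j$, an inverter $e_j$ with input $v_j$, and an inverter $e_j'$ with input $m_j$. Give them the backups
$$m_j=\min\{g^2v_j,\ g^2\sigma+ge_{j+1}\},\qquad Q(v_j,1)=\frac\sigma5+\frac{4m_j}{5g^2},\qquad Q(v_j,0)=\frac{4\sigma}5+\frac{4e'_{j-1}}{5g^3}.$$
Each affine expression has the form $\alpha x+\alpha'$, with $0\le\alpha\le g$ and $0\le\alpha'\le\sigma$. Realize it by moving to $x$ with probability $\alpha/\gamma$, and otherwise to a terminal of value $\alpha'/(\gamma-\alpha)$. For $m_j$, let $k$ models realize the first expression and the other $N-k\ge k$ realize the second. Then $F$ is exactly their minimum.

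These rows are $\gamma$-Lipschitz. Consider the box in which the twelve states lie in $[-20\sigma,20\sigma]$ and the terminals hold their values. By (8), the backup contracts on this box. The box is invariant because $J(0,0)=0$ and $20g+1=20$.

**Lemma 3 (Oscillator).** *Take all values in this box. Every policy gives $m_0$ a value at most $\sigma$. For every steep $\psi$ and $\beta>0$, some $\pi_0$ has a frozen run in which $\pi_t$ and $V_{\mathcal T}^{\pi_t}(m_0)$ do not converge, and*
$$\liminf_t\bar V_t(m_j)\ge\frac\sigma{20}\ \text{ for all }j,\qquad \limsup_t\frac1t\sum_{i\le t}\min\{V_i(m_0),V_i(m_1)\}\le\frac\sigma{40}.$$

*Proof.* Measure values and scores in units of $\sigma$.

*Step 1: reduction to three variables.* Put $\chi_j=\min\{v_j,1-v_{j+1}\}$. By (9), the following hold up to errors of $2\varepsilon$:
$$m_j=g^2\chi_j,\qquad Q(v_j,1)=\tfrac15+\tfrac45\chi_j,\qquad Q(v_j,0)=\tfrac45-\tfrac45\chi_{j-1}.$$
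Let $A_j=Q(v_j,1)-Q(v_j,0)$. By (3), $v_j=Q(v_j,0)+x_jA_j$ for some $x_j$ between $\pi_{t-1}(1|v_j)$ and $\pi_t(1|v_j)$. When a policy $\pi$ is evaluated, the same holds with $x_j=\pi(1|v_j)$.

Dropping the errors gives the *ideal system* with weights $x$. It is a $\frac45$-contraction in $v$ that preserves $[0,1]^3$.

Let $x'\in[0,1]^3$ satisfy $\|x-x'\|\le\varepsilon$. Since $|A_j|\le40$, the actual $v$ solves the ideal system for $x'$ with residual at most $42\varepsilon$. It is therefore within $210\varepsilon$ of the ideal solution. Consequently all $m_j$ and $A_j$ are within $0.001$ of their ideal values for $x'$.

*Step 2: the ideal system.* Here $A_j=-\frac35+\frac45(\chi_j+\chi_{j-1})$, with $\chi_j\ge0$ and $\chi_j+\chi_{j-1}\le1$. So the actual system has $|A_j|\le1$ and $m_j\le1$.

If $x_j=1$, then $v_j=\frac15+\frac45\chi_j$, which exceeds $\chi_j$ unless $\chi_j=1$. In either case $\chi_j=1-v_{j+1}$. In the same way, $x_{j+1}=0$ gives $1-v_{j+1}=\frac15+\frac45\chi_j$, and hence $\chi_j=v_j$. We obtain two facts:

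- **(P)** If $x_j=1$ and $x_{j+1}=0$, then $\chi_j=1$, the other two $\chi$'s vanish, and $(A_j,A_{j+1},A_{j+2})=(\frac15,\frac15,-\frac35)$.
- **(S)** If $x_j=1$ and $x_{j+2}=0$, then $\chi_j+\chi_{j+1}=1$, so $A_{j+1}=\frac15$.

*Step 3: rounds.* Let $z_j$ be the score of $v_j$. By (4), each iteration adds $A_j$ to it. Choose $Z\ge1$ so that scores at least $Z-1$ give probability at least $1-\varepsilon$, and scores at most $1-Z$ give probability at most $\varepsilon$. If $z_j\ge Z$ or $z_j\le-Z$ before an iteration, Step 1 lets us round $x_j$ to $1$ or $0$, respectively.

A *round of type $j$ and size $L$* starts when
$$z_j\in[Z,Z+1],\qquad z_{j+1}=-L,\qquad z_{j+2}\in[0,L].$$
Choose $\pi_0$ to start a round with $L$ a sufficiently large multiple of $Z$.

The *main part* of the round lasts while $z_{j+1}\le-Z$. Fact (P) applies throughout, up to $0.001$, so its length lies in $[4.97L,5.03L]$. At its end,
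$$z_j\in[0.98L,1.02L],\qquad z_{j+2}\in[-3.03L,-1.97L].$$
Fact (S) then applies until $z_{j+1}$ first enters $[Z,Z+1]$. This takes at most $12Z$ iterations, during which the other scores move by at most $12Z$. A round of type $j+1$ now starts, with size in $[1.9L,3.1L]$. By induction the rounds continue forever.

*Step 4: averages.* Iterations outside main parts have density zero. Up to these iterations, the fraction of time spent in main parts of type $j$ is smallest just before a round of that type. If the previous such round had size $L$, this fraction is at least
$$\frac{4.97L}{5.04L\,\big(\sum_{i\ge0}1.9^{-i}+3.1+3.1^2\big)}>\frac1{16}.$$
In a main part of type $j$, the value $m_j$ is within $0.001$ of $g^2$, and the other two are within $0.001$ of $0$. Since $g^2/16-0.001>1/20$, both bounds follow.

The same estimates hold for the evaluation of $\pi_t$ during main parts. Hence $V_{\mathcal T}^{\pi_t}(m_0)$ does not converge. Neither does $\pi_t$, whose scores are unbounded in both directions. ∎

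### A.5 Proof of Theorem 2

Take $k_0=1$. By (6), $b'(d)$ has the sign of $2-d\tanh\big((d-\log(k-1))/2\big)$. So $b$ has a global maximizer $d_0\in(2,\log(k-1)+3)$, which we use. Evaluating $b$ at $\log(k-1)+2$ gives
$$b_0\ge0.1\log(k-1)+0.09\ge0.1\log k.$$
Also $b_0\le d_0/4$, $\theta+\delta<0.06$, and $|b'|\le b+\frac32\le18b_0$ on $(0,\infty)$. Therefore (8) holds with
$$\sigma=10^{-10}/\theta=\Theta(H\log k).$$

Attach the ladder with $s_+=m_0$, $s_-=m_1$ and $B=\sigma H/40$. Label $k$ models $+$ and the rest $-$. Continuing then computes an exact minimum, and $Y_t=\min\{X_t^+,X_t^-\}$. Every row other than an inverter is $\gamma$-Lipschitz. Since $b\le b_0$ everywhere, (7) proves part 1. By uniqueness, the values of the circuit are those in the box of Lemma 3.

Lemmas 3 and 2, with $\mu=\sigma/20$, show that the exit probability tends to $1$. Hence
$$\eta_{\mathcal T}(\pi_t)=\frac\gamma2\big(V_{\mathcal T}^{\pi_t}(m_0)-B_n\big)+o(1),$$
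which does not converge. As $\sigma\le B/2$, inequality (5) gives $\liminf\ell_{\mathcal T}(\pi_t)\ge\sigma H/240\ge cH^2\log k$.

The inverter terminals have rewards of size at most $(1-\gamma)d_0/\delta=O(\log^2k)$. All other rewards are $O(\sigma)$. Undoing the scaling restores $\lambda$. ∎

### A.6 Proof of Theorem 3

**Lemma 4 (Averaging).** *Let $\psi$ be steep, and let $G$ be regular on a box containing all $V_t$. Suppose that, for some $\epsilon_1,\epsilon_2\ge0$,*
$$\text{(i)}\ \ \bar Q_t\le G\bar V_t+\epsilon_1+o(1),\qquad \text{(ii)}\ \ \bar Q_t\ge\frac1t\sum_{i=0}^{t-1}GV_G^{\pi_i}-\epsilon_2-o(1).$$
*Then $\limsup_t\ell_G(\pi_t)\le H^2\epsilon_1+H\epsilon_2$.*

*Proof.* Fix a state. The maximizer in (1) is interior, so for every $x$,
$$\langle x,Q_i\rangle=V_i+\beta D_\psi(x,\pi_{i-1})-\beta D_\psi(x,\pi_i).$$
Sum over $i\le t$. Taking $x$ to be a vertex, and then $x=\pi_t$, gives
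$$\max_a\bar Q_t-O(1/t)\le\bar V_t\le\pi_t\bar Q_t.$$

Let $\Delta_t=\|V^*-V_G^{\pi_t}\|$. The right inequality, (i) and (2) give $V_G^{\pi_t}\ge\bar V_t-H\epsilon_1-o(1)$. The left inequality and (ii) give $\bar V_t\ge V^*-\frac\gamma t\sum_{i<t}\Delta_i-\epsilon_2-o(1)$. Thus
$$\limsup\Delta_t\le\gamma\limsup\Delta_t+H\epsilon_1+\epsilon_2.\qquad∎$$

**Part 1.** By Lemma 1(1),
$$G_{\min}V_t\le Q_t\le G_{\min}V_t+\lambda\log k.$$
Jensen's inequality gives (i) for $G_{\min}$, with $\epsilon_1=\lambda\log k$. By (3) and (2), $V_t\ge V_{\min}^{\pi_{t-1}}$, which gives (ii) with $\epsilon_2=0$. Hence $\limsup\ell_{\min}(\pi_t)\le\lambda H^2\log k$.

By (2), every solution of $V=\pi G_{\mathcal T}V$ lies between $V^\pi_{\min}$ and $V^\pi_{\min}+\lambda H\log k$. The claim follows from the resulting inequality
$$\ell_{\mathcal T}\le\ell_{\min}+\lambda H\log k.\tag{10}$$

**Part 2.** We apply Lemma 4 to $G_{\mathbb P}$. Let $\mathbb E_t$ denote expectation given $\mathcal T_1,\dots,\mathcal T_{t-1}$, and put $\hat V_t=\mathbb E_tV_t$. The maximum in (1) is nonexpansive in $Q_t$. So by Lemma 1(3) and contraction, replacing one model of $\mathcal T_t$ moves $V_t$ by at most $CRH^2/k$.

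Fix $(s,a)$, and let $P$ be the vector of Lemma 1(3) at $\hat V_t$. Since $F=\min_Kf(q_K)$ and $f$ is concave,
$$Q_t(s,a)\le G_{\mathcal T_t}\hat V_t(s,a)+\gamma\langle P,V_t-\hat V_t\rangle.$$
Reveal the $N$ models one at a time. The Doob martingale of $P$ has increments at most $C/k$ in $\ell_1$. That of $V_t$ has increments at most $CRH^2/k$ in supremum norm. Increments at different steps are uncorrelated, so
$$\mathbb E_tQ_t\le G_{\mathbb P}\hat V_t+\epsilon_1,\qquad \epsilon_1=CRH^2N/k^2.$$
The time averages of the bounded martingale differences $Q_t-\mathbb E_tQ_t$ and $V_t-\hat V_t$ tend to zero almost surely. Jensen's inequality now gives (i).

For (ii), put $W_t=V_{\mathbb P}^{\pi_{t-1}}$ and $\Xi_t=\|G_{\mathcal T_t}W_t-G_{\mathbb P}W_t\|$. Applying (3) and (2) to $G_{\mathcal T_t}$ gives
$$V_t\ge V_{\mathcal T_t}^{\pi_{t-1}}\ge W_t-H\Xi_t,\qquad\text{so}\qquad Q_t\ge G_{\mathbb P}W_t-H\Xi_t.$$
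The vector $W_t$ is determined by the past. Lemma 1(3), McDiarmid's inequality and a union bound therefore give
$$H\,\mathbb E_t\Xi_t\le\epsilon_2:=CRH^2\sqrt{N\log(2|\mathcal S||\mathcal A|)}/k.$$
The martingale law of large numbers yields (ii) almost surely.

If $H\sqrt N\le k$, then $H^2\epsilon_1\le CH\epsilon_2$, and Lemma 4 finishes the proof. Otherwise the claim follows from $\ell_{\mathbb P}\le2RH$. ∎

### A.7 Proofs of Theorems 4 and 5

**Theorem 4, part 1.** The backup is regular by Lemma 1(2). From (3) and (2), $V_{\mathcal T}^{\pi_{t-1}}\le V_t\le V_{\mathcal T}^{\pi_t}$. This inequality and concavity give the hypotheses of Lemma 4 with $\epsilon_1=\epsilon_2=0$.

**Theorem 4, part 2.** Use the circuit of Section A.4 with $k_0=k-1$ and initial state $m_0$. By (6), $b(d)>0$ exactly when $(k-1)(d-1)e^d>1$, that is, when $d>\kappa_k$. Fix $d_0\in(\kappa_k,\kappa)$. For $\gamma$ close enough to $1$ we have $\theta+\delta\le1$.

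On the box, inverter rows have spread at most $d_0+40\theta\sigma$, and other rows have spread at most $40\sigma/\gamma$. Take $\sigma$ small enough that both are below $\kappa$ and (8) holds. Lemma 3 gives the claim. ∎

**Theorem 5.** Since $D_{\psi_0}\le1$, a Euclidean step satisfies $\max_aQ_t-\beta\le V_t\le\pi_tQ_t$. Suppose $G$ is regular and $GV_t\le Q_t\le GV_t+\epsilon'$. Then (2) gives
$$V^*-\beta H\le V_t\le V_G^{\pi_t}+\epsilon'H.\tag{11}$$
Part 1 follows by taking $G=G_{\min}$ and $\epsilon'=\lambda\log k$, and using (10).

For part 2, let $\Xi(\mathcal T)=\sup_{\|V\|\le RH}\|G_{\mathcal T}V-G_{\mathbb P}V\|$. The model counts of two independent ensembles have expected $\ell_1$ distance at most $\sqrt{2MN}$. Lemma 1(3) and Jensen's inequality give $\mathbb E\,\Xi\le CRH\sqrt{MN}/k$. By contraction, every policy satisfies
$$\ell_{\mathbb P}\le\ell_{\mathcal T}+2H\,\Xi(\mathcal T).$$
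In the resampled Euclidean run, (11) gives $\ell_{\mathcal T_t}(\pi_t)\le\beta H$. In the frozen steep run, Theorem 4(1) gives $\ell_{\mathcal T}(\pi_t)\to0$. Taking expectations proves both claims. ∎
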